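\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sH}{\mathsf H}
\newcommand{\cG}{\mathcal G}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fR}{\mathfrak R}
\newcommand{\D}{\mathrm D}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heading}[1]{\par\medskip\noindent\textbf{#1}\enspace\ignorespaces}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\enspace\ignorespaces}

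\title{Sharp Finite-Particle Tracking of Hessian-Guided\\
Perturbed Wasserstein Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Perturbed Wasserstein gradient flow (PWGF) leaves saddle points by Gaussian
jumps whose covariance is the square of the integral Hessian. Kawata, Nitanda
and Suzuki showed that $N$ particles track it with a jump error of order
$N^{-1/4}$, on horizons shorter than $N^{1/4}$, if the jump times are
prescribed and the error is assumed not to concentrate on few particles
(``non-spikiness''). We reduce the jump error to $N^{-1/2+\eps}$ and allow any
polynomial horizon. The tracking error becomes $N^{-1/2+\eps}(1+\fC_t)$, where
the curvature response $\fC_t$ can be computed from the population path alone.
Non-spikiness is unnecessary while the response stays below $N^{1/6-\zeta}$;
with it, the range extends to $N^{1/4-\zeta}$. Two fixed three-dimensional
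models show that the exponents $1/2$, $1/6$ and $1/4$ are all sharp. We also
show that a particle system choosing its own jump times on an inspection grid
reproduces the population's decisions. For bounded smooth features and a fixed
horizon, this holds for almost every choice of thresholds, with no condition
on the path.
\end{abstract}

\section{Introduction}

Consider minimizing a nonconvex functional $F$ over probability measures on
$\R^d$. The Wasserstein gradient flow
\begin{equation}\label{eq:wgf}
 \partial_t\mu_t=\nabla\cdot\bigl(\mu_t\nabla_WF(\mu_t,\cdot)\bigr)
\end{equation}
can stall at a saddle. The perturbed flow of \citet{YKS} escapes by pushing the
measure along a Gaussian vector field built from the Hessian of $F$. In an
implementation, the drift, the jump covariance and the decision to jump are all
computed from $N$ interacting particles.

\citet{KNS} bound the resulting root-mean-square particle error $r_t$. Up to
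arbitrarily small powers of $N$, their Theorem~3.1 reads
\begin{equation}\label{eq:old}
 r_t\vee|F(\rho_{\mathbf X_t})-F(\mu_t)|
 \le (N^{-1/2}+T/N)(1+\fC_t^Y)+(N^{-1/4}+\sqrt{T/N})\,\mathfrak J_t^Y .
\end{equation}
Here $\rho_{\mathbf X_t}$ is the empirical measure, and $\fC^Y,\mathfrak J^Y$
measure how curvature amplifies drift errors and jump errors. The theorem
requires
\begin{equation}\label{eq:oldrange}
 T\le N^{1/4-\upsilon-\zeta},\qquad
 \sup_{t\le T}\fC_t^Y\le C_0N^\upsilon(1+T),\qquad
 \sup_{t\le T}\mathfrak J^Y_t\le C_0N^\upsilon ,
\end{equation}
with $\upsilon\ge0$, $\zeta>0$ and $\upsilon+\zeta<1/4$. It also requires a
deterministic schedule, moment and velocity bounds for the interacting
particles, and a non-spikiness condition on the error being estimated. The
authors leave open the derivation of that condition from the model and the
synchronization of adaptive jump times. This leads to the question
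\begin{center}
\emph{What accuracy does the population path alone guarantee for particle PWGF?}
\end{center}

\heading{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{The optimal rate on polynomial horizons.}
We replace the right side of \eqref{eq:old} by $N^{-1/2+\eps}(1+\fC_t)$ and
allow $T\le N^a$ for any fixed $a$ (Theorem~\ref{thm:main}). The jump response
disappears from both the bound and the hypotheses. The improvement also holds
for the coupling used in \eqref{eq:old} (Corollary~\ref{cor:old}).

\item \textbf{Tracking without non-spikiness.}
While the response is at most $N^{1/6-\zeta}$, no bound on the interacting
particles is assumed, and every individual particle is tracked. The response
may be computed from the population Hessian instead of its sampled version.

\item \textbf{Sharp thresholds.}
Without non-spikiness the bound can fail when the response is of order
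$N^{1/6}$. With it, the bound can fail at order $N^{1/4}$
(Proposition~\ref{prop:sharp}). In particular, non-spikiness cannot be dropped
from \eqref{eq:old} in the whole range \eqref{eq:oldrange}, nor derived there
from the other hypotheses.

\item \textbf{Adaptive jump times.}
Particles running their own gradient and decrease tests make the population's
decisions unless a population test is nearly tied. Near ties are unlikely for
generic thresholds (Theorem~\ref{thm:adaptive} and
Corollary~\ref{cor:generic}).
\end{enumerate}

\heading{Relation to prior work.}
The closest work is \citet{KNS}. We take from it the moment setting, the sampled
curvature and its response factor, the factorization of the Hessian through the
features, and the idea of conditioning on the population noise. Reference
particles are classical \citep{Sz}. \citet{GWB} control individual particle
errors through a local Hessian, and our maximum-norm estimate follows that
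idea. \citet{GB} study uniform-in-time weak propagation of chaos. Both papers
concern shallow networks trained without Hessian-guided jumps. \citet{LS} use
the same jumps in a saddle-free Newton method and bound its number of exact
transport steps.

The exponent $1/4$ in the jump term of \eqref{eq:old} comes from the inequality
of \citet{PS}, which treats the covariance error as an arbitrary perturbation.
We use the fact that sampling noise is small in directions of small variance.
The tools are standard: the semigroup solution of a Sylvester equation
\citep[Chapter~VII]{Bh}, the inequality of \citet{AY}, and, for the curvature
comparison, the Birman--Schwinger reduction \citep[Section~XIII.3]{RS}.

\heading{Scope.}
As in \citet{KNS}, the number of jumps is bounded, and on growing horizons the
guarantee depends on the size of the curvature response. Adaptive decisions are
made on a deterministic grid, as in the controller of their Appendix~C.

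\section{Coupled population and particle PWGF}\label{sec:dyn}

\subsection{Moment objectives and Hessian-guided fields}

Let $J:\R^d\to\sH$ be a feature map into a separable Hilbert space, and let
\[
 F(\nu)=G(M(\nu)),\qquad M(\nu)=\int J\,d\nu .
\]
Section~\ref{sec:assumptions} gives the regularity conditions. We write
$|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert and operator norms.
Set
\[
 \Psi(x)=\D J(x):\R^d\to\sH,\qquad A_\nu=\D^2G(M(\nu)),\qquad
 S_\nu=\Bigl(\int\Psi\Psi^*\,d\nu\Bigr)^{1/2}.
\]
The Wasserstein gradient, the Hessian kernel and the local Hessian are
\begin{gather*}
 \nabla_WF(\nu,x)=\Psi(x)^*\nabla G(M(\nu)),\qquad
 \nabla_W^2F(\nu;x,y)=\Psi(x)^*A_\nu\Psi(y),\\
 B_\nu(x)=\nabla_x\nabla_WF(\nu,x).
\end{gather*}
On $L^2(\nu;\R^d)$, let $H_\nu$ be the integral operator with kernel
$\nabla_W^2F$, and let $H'_\nu$ be multiplication by $B_\nu$. PWGF perturbs
$\nu$ by a centered Gaussian field whose covariance is the kernel of $H_\nu^2$,
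\[
 K_\nu(x,y)=\Psi(x)^*A_\nu S_\nu^2A_\nu\Psi(y).
\]
Fix an orthonormal basis $(e_k)$ of $\sH$. A \emph{seed} $g=(g^{(k)})$ is a
sequence of independent standard normal variables. Since $S_\nu$ is
Hilbert--Schmidt, $S_\nu g=\sum_kg^{(k)}S_\nu e_k$ converges in $\sH$, and
\begin{equation}\label{eq:field}
 \xi_\nu^g(x)=\Psi(x)^*A_\nu S_\nu g
\end{equation}
has covariance $K_\nu$. \citet[Appendix~C]{KNS} use this formula to sample a
finite-rank field. Here it defines the coupling.

\subsection{The three systems}

Let $U_1,\dots,U_N$ be i.i.d.\ with a deterministic law $\mu_{0-}$, let
$g_1,g_2,\dots$ be seeds, and let $\vartheta$ be any additional randomness used
by the schedule. All of these are independent. Between the jump times $t_\ell$,
the population follows \eqref{eq:wgf}. The interacting particles and the
reference particles start from $X^i_{0-}=Y^i_{0-}=U_i$ and solve
\[
 \dot X^i_t=-\nabla_WF(\rho_{\mathbf X_t},X^i_t),\qquad
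 \dot Y^i_t=-\nabla_WF(\mu_t,Y^i_t),\qquad
 \rho_{\mathbf X}=\frac1N\sum_i\delta_{X^i}.
\]
At time $t_\ell$ we apply the map $\mathrm{Id}+\eta_\ell\xi_\nu^{g_\ell}$, with
$\nu=\mu_{t_\ell-}$ for the population and the reference particles, and with
$\nu=\rho_{\mathbf X_{t_\ell-}}$ for the interacting particles. Thus $\mu$ and
$\mathbf X$ each have the law prescribed by PWGF. Given
$\cG=\sigma(\vartheta,g_1,g_2,\dots)$, the $Y^i_t$ are i.i.d.\ with law
$\mu_t$. Statements about all times include the left limits $t-$ and the
initial state $0-$.

\subsection{Tracking metrics}

With $\Delta^i_t=X^i_t-Y^i_t$, define
\[
 r_t=\Bigl(\frac1N\sum_i|\Delta^i_t|^2\Bigr)^{1/2},\qquad
 m_t=\max_i|\Delta^i_t| .
\]
For a fixed constant $A_{\rm sp}$, the error is \emph{non-spiky} at time $t$ if
$N^{-1}\sum_i|\Delta_t^i|^3\le A_{\rm sp}r_t^3$.

\section{Curvature-driven tracking at the optimal rate}

\subsection{Curvature-response factors}

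\begin{definition}[Sampled and population responses]
The sampled curvature $\kappa^Y_t$ is the least eigenvalue of the block matrix
\[
 (\mathrm H^Y_t)_{ij}=\mathbf 1_{\{i=j\}}B_{\mu_t}(Y^i_t)
       +N^{-1}\nabla_W^2F(\mu_t;Y^i_t,Y^j_t).
\]
The population curvature $\kappa^\mu_t\in[-\infty,\infty)$ is the largest
$\kappa$ for which both $H'_{\mu_t}\succeq\kappa$ and
$H_{\mu_t}+H'_{\mu_t}\succeq\kappa$ hold as quadratic forms on bounded vector
fields. For either curvature, set
\[
 G_\kappa(t,s)=\exp\Bigl(-\int_s^t\kappa_u\,du\Bigr),\qquad
 \fC_t=\int_0^tG_\kappa(t,s)\,ds,\qquad
 \fR_t=1+\sup_{s\le t}\fC_s ,
\]
with $\fC_t=\infty$ if $\kappa$ is not integrable on $[0,t]$. A superscript $Y$
or $\mu$ specifies the choice.
\end{definition}

The separate condition on $H'_{\mu_t}$ accounts for perturbations that split an
atom of $\mu_t$.

\subsection{Main theorem}

The hypotheses, stated in Section~\ref{sec:assumptions}, are smoothness of $J$
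and $G$, a bounded number of jumps on a polynomial horizon, and a moment bound
for the population.

\begin{theorem}[Particle and objective tracking]\label{thm:main}
Suppose Assumptions~\ref{as:smooth}--\ref{as:pop} hold, and fix
$\eps,\zeta,C_p>0$. Let $(\fC,\fR)$ be either the sampled or the population
response. For all large $N$, with probability at least $1-N^{-C_p}$, the bound
\begin{equation}\label{eq:main}
 r_t\vee|F(\rho_{\mathbf X_t})-F(\mu_t)|\le N^{-1/2+\eps}(1+\fC_t)
\end{equation}
holds simultaneously at the following times $t\le T$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every $t$ with $\fR_t\le N^{1/6-\zeta}$. At these times we also have
\[
 m_t\le N^{-1/2+\eps}\,\fR_t\,(1+\fC_t).
\]
\item Provided the moment bound \eqref{eq:moment} also holds for $X$: every $t$
with $\fR_t\le N^{1/4-\zeta}$ such that the error is non-spiky on $[0,t]$.
\end{enumerate}
The required size of $N$ depends only on $\eps,\zeta,C_p,A_{\rm sp}$ and the
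fixed data in the assumptions.
\end{theorem}

Letting $\eps$ tend to zero slowly with $N$ gives one event that serves for
every $\eps$. The next statement makes the comparison with \eqref{eq:old}
literal.

\begin{corollary}[The population-first coupling]\label{cor:old}
Suppose Assumptions~5.1--5.3 of \citet{KNS} hold, with their coupling, at most
$L_0$ jumps of amplitude at most $C_0$, and $T\le N^a$. For large $N$, with
probability at least $1-N^{-C_p}$, the bound \eqref{eq:main} with $\fC=\fC^Y$
holds at every $t\le T$ with $\fR^Y_t\le N^{1/4-\zeta}$.
\end{corollary}

The conditions \eqref{eq:oldrange} imply $\fR^Y_T\le N^{1/4-\zeta/2}$ for large
$N$. The corollary therefore covers every path to which \eqref{eq:old} applies.

\begin{example}[Variance plus cosine]
Let $d=1$ and
$F(\mu)=\frac{a_0}2\operatorname{Var}(\mu)+b_0\cos(\pi\int x\,d\mu)$ with
$a_0,b_0>0$. Take a bounded centered initial law and one jump, with fixed
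positive time and amplitude. \citet[Appendix~A.8]{KNS} show that
$\sup_t|Y^1_t|$ is sub-Gaussian and that
$\sup_{t\ge0}\fC^Y_t\le CN^{1/16}$ with probability at least
$1-\frac12N^{-1/16}$. With probability at least $1-N^{-1/16}$, they obtain the
uniform error $N^{-3/16+\eps}$ up to time $N^{1/8}$. Theorem~\ref{thm:main}(i),
with $J(x)=(x,x^2)$, gives $N^{-7/16+\eps}$ up to any polynomial time, with the
same probability.
\end{example}

\subsection{Adaptive schedules}

A \emph{controller} has deterministic inspection times $s_1<\dots<s_n$ in
$[0,T]$. When run on a path $(\nu_t)$, at step $k$ it is either idle or tests
whether a statistic $Z_k$ is at most a threshold. The statistic is
\[
 \Gamma(\nu_{s_k-})\quad\text{or}\quad F(\nu_{s_j-})-F(\nu_{s_k-})\ \ (j<k),
 \qquad\text{where }\Gamma(\nu)=\|\nabla_WF(\nu,\cdot)\|_{L^2(\nu)} .
\]
The corresponding thresholds $\vartheta_k^\Gamma$ and $\vartheta^F_k$ form the
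variable $\vartheta$. Earlier outcomes determine which test is made. The
outcomes through step $k$ determine whether to jump at $s_k$, and with what
amplitude in $[0,C_0]$. At most $L_0$ jumps are made. This covers the gradient
trigger, waiting period and decrease test of PWGF; stopping is represented by
staying idle.

Run the controller separately on the population and on the particles, with the
same thresholds, and let each system use $g_\ell$ for its own $\ell$th jump. We
call these particles \emph{autonomous}. The \emph{margin} $\gamma$ is the least
distance between statistic and threshold among the population's tests.

\begin{theorem}[Synchronization]\label{thm:adaptive}
Suppose Assumptions~\ref{as:smooth}--\ref{as:pop} hold for the schedule chosen
by the population, and fix $\eps,\zeta,C_p>0$. For large $N$, the following
holds with probability at least $1-N^{-C_p}$. If
\[
 \fR_T\le N^{1/6-\zeta}\qquad\text{and}\qquad \gamma>N^{-1/2+\eps}\fR_T,
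\]
then the autonomous particles make the same decisions as the population and
satisfy the bounds of Theorem~\ref{thm:main}(i) on $[0,T]$. Moreover, if the
thresholds are independent with densities at most $1/w$, then
$\PP(\gamma\le x)\le2nx/w$ for all $x>0$.
\end{theorem}

\begin{corollary}[Deterministic thresholds]\label{cor:generic}
Suppose Assumption~\ref{as:smooth} holds with $\Lambda$ bounded and
$\mathcal V$ closed. Fix the initial law, $T$ and a controller independently of
$N$, and use the same two thresholds $(\vartheta^\Gamma,\vartheta^F)$ at every
step. For Lebesgue-almost every such pair, every $\eps>0$ and all large $N$,
with probability at least $1-N^{-1/2+\eps}$, the autonomous particles make the
population's decisions and
\[
 \sup_{t\le T}\bigl(m_t\vee|F(\rho_{\mathbf X_t})-F(\mu_t)|\bigr)
 \le N^{-1/2+\eps}.
\]
\end{corollary}

The $\tanh$ matrix-factorization model simulated by \citet[Appendix~C]{KNS}
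meets these hypotheses: $J$ is the entrywise $\tanh$, $G$ is a polynomial, and
$\mathcal V$ is a cube.

\section{Sharpness in two three-dimensional models}\label{sec:sharp}

Let $\chi:\R\to\R$ be smooth, odd and nondecreasing, with $\chi(v)=v$ on
$[-1,1]$ and $\chi$ constant on $[2,\infty)$. For $x=(v,w,z)\in\R^3$, set
\begin{equation}\label{eq:model}
 F(\nu)=\int\Bigl(\frac{z^2\chi(v)^2}2-\frac{\chi(v)^3}3\Bigr)d\nu
 -\frac c2\Bigl(\int\chi(v)\,d\nu\Bigr)^2
 -\int\chi(v)\,d\nu\int\sin w\,d\nu .
\end{equation}
Initially $v=0$, $w$ is uniform on $\{\pm\pi/2\}$, and $z$ is independent of
$w$. In \emph{Model~I}, $c=0$ and $z=0$. In \emph{Model~II}, $c=2/3$ and $z$
has density $6z^5$ on $[0,1]$. Neither model depends on $N$. There are no
jumps, so the choice of jump coupling plays no role.

\begin{proposition}[The three exponents are sharp]\label{prop:sharp}
Both models satisfy Assumptions~\ref{as:smooth}--\ref{as:pop} on polynomial
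horizons. All positions and velocities are uniformly bounded, and
$\fC^\mu_t=t$. There is $c_0>0$ such that, for large $N$, each of the following
has probability at least $c_0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In Model~I, for all $t$ we have $\fC^Y_t=t$, the error is non-spiky with
$A_{\rm sp}=1$, and $r_t\ge\min\{1,N^{-1/2}t\}$. Moreover $r_T\ge1$ at
$T=2N^{1/4}$.
\item In Model~II, $\fC^Y_t=t$ for all $t$, and $r_T\ge\frac12N^{-1/4}$ at
$T=16N^{1/6}$.
\end{enumerate}
\end{proposition}

Part (i) shows that the bound on $r_t$ in \eqref{eq:main} is optimal up to
$N^\eps$, and that the exponent $1/4$ cannot be raised. In part (ii), the right
side of \eqref{eq:main} is of order $N^{-1/3+\eps}$, so the exponent $1/6$
cannot be raised either. Model~II satisfies every hypothesis of
\citet[Theorem~3.1]{KNS} except non-spikiness, with $\upsilon=0$ and
$\zeta=1/24$, and it violates \eqref{eq:old}.

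\section{Technical assumptions and proof overview}

\subsection{Technical assumptions}\label{sec:assumptions}

The objects $d,J,G,\Lambda,\mathcal V$ and the constants $a,L_0,C_0,K_q$ below
do not depend on $N$.

\begin{assumption}[Smooth moment representation]\label{as:smooth}
The map $J$ is $C^2$. There is a continuous nondecreasing function
$\Lambda\ge1$ such that, on $\{|x|\le R\}$, the norms of $J,\D J,\D^2J$ and the
Lipschitz constant of $\D^2J$ are at most $\Lambda(R)$. The function $G$ is
$C^3$ on an open neighborhood of a convex set $\mathcal V\supset J(\R^d)$, and
$\D^3G$ is bounded on $\mathcal V$.
\end{assumption}

\begin{assumption}[Schedule]\label{as:schedule}
We have $T\le N^a$. There are at most $L_0$ jumps, with $0\le\eta_\ell\le C_0$,
at increasing times in a deterministic set $\mathcal S\subset[0,T]$ of size at
most $N^a$. Unused jump times equal $\infty$. The pair $(t_\ell,\eta_\ell)$ is a
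measurable function of $\vartheta,g_1,\dots,g_{\ell-1}$.
\end{assumption}

\begin{assumption}[Existence and population moments]\label{as:pop}
The systems of Section~\ref{sec:dyn} exist on $[0,T]$. The population ODE and
jumps define jointly measurable maps $\mathcal T_t$, determined by $\vartheta$
and the seeds already used, with $Y^i_t=\mathcal T_t(U_i)$,
$\mu_t=(\mathcal T_t)_\#\mu_{0-}$ and $M(\mu_t)\in\mathcal V$. For every
$q\ge1$,
\begin{equation}\label{eq:moment}
 \sup_{t\le T}\E\,\Lambda(|Y^1_t|+2)^q\le K_q .
\end{equation}
\end{assumption}

No deterministic velocity bound is imposed, and \eqref{eq:moment} is automatic
if $\Lambda$ is bounded. Appendix~\ref{app:old} checks that the smoothness and
moment conditions of \citet{KNS} imply ours.

\subsection{Proof sketch}

Put $h=N^{-1/2}$ and ignore small powers of $N$.

\heading{Jump times.}
By \eqref{eq:field}, the new error at one particle is governed by
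$(S_{\rho_{\mathbf Y}}-S_\mu)v$ for $d$ specific vectors $v$. On an eigenvector
of $S_\mu$ with eigenvalue $s$, the covariance fluctuates by $hs$. Passing to
the square root divides this by at least $s$, leaving $h$.
Lemma~\ref{lem:sqrt} makes this precise without any spectral assumption.

\heading{ODE intervals.}
The diagonal blocks of $\mathrm H^Y_t$ are bounded below by $\kappa^Y_t$. The
same curvature therefore controls both error norms:
\[
 \dot r\le-\kappa^Yr+h+mr,\qquad \dot m\le-\kappa^Ym+h+r+m^2 .
\]

\heading{Closure.}
The linear terms give $r\le\fR h$ and $m\le\fR^2h$. The nonlinear terms are
dominated by the forcing already present when $\fR^3h\ll1$. Under
non-spikiness, $mr$ is replaced by $r^2$ and $\fR^2h\ll1$ suffices. Since the
nonlinear terms are treated as forcing, they impose no condition on $T$.

\section{Conclusion}

Hessian-guided jumps cost no more than ordinary sampling error, up to $N^\eps$.
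Population curvature alone guarantees tracking up to a response of order
$N^{1/6}$, and in general no further. In that range, adaptive decisions agree
unless a test is nearly tied.

\heading{Limitations and future directions.}
Each jump costs a small power of $N$ in the proof, which is why their number is
bounded. We do not treat triggers monitored in continuous time. On growing
horizons, the population response must still be estimated for each model.

\appendix

\section{The comparison argument}

\subsection{Notation and quoted inequalities}

Throughout, $h=N^{-1/2}$ and $\|Z\|_q=(\E\|Z\|^q)^{1/q}$. An event holds
\emph{with overwhelming probability} (w.o.p.) if, for every $b$, its complement
has probability at most $N^{-b}$ for large $N$. We repeatedly use the following
consequence of Markov's inequality. If polynomially many variables satisfy
$\|Z\|_q\le C_qx_N$ for all $q$, then for each $\eps>0$ all of them have norm
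at most $N^\eps x_N$ w.o.p.

We quote two results. First, independent centered variables in a separable
Hilbert space satisfy Rosenthal's inequality \citep{Pi}: for $q\ge2$,
\begin{equation}\label{eq:ros}
 \Bigl\|\sum_jZ_j\Bigr\|_q\le C_q\Bigl[\Bigl(\sum_j\|Z_j\|_2^2\Bigr)^{1/2}
   +\Bigl(\sum_j\|Z_j\|_q^q\Bigr)^{1/q}\Bigr].
\end{equation}
In particular, the centered average of $N$ i.i.d.\ copies of $Z$ has $L^q$ norm
at most $C_qh\|Z\|_q$. Second, finite-rank operators $P,P'$ between the same
two Hilbert spaces satisfy \citep{AY}
\begin{equation}\label{eq:ay}
 \|(PP^*)^{1/2}-(P'P'^*)^{1/2}\|_{\HS}\le\sqrt2\,\|P-P'\|_{\HS}.
\end{equation}

Finally, integrating $\D^3G$ along segments from $J(0)$ gives
\begin{equation}\label{eq:Ggrowth}
 \|\nabla G(\theta)\|+\|\D^2G(\theta)\|\le C(1+\|\theta\|)^2
 \qquad(\theta\in\mathcal V).
\end{equation}

\subsection{Concentration}

\begin{lemma}[Square root of a sample covariance]\label{lem:sqrt}
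Let $N\ge2$ and $q\ge4$. Let $\Psi_1,\dots,\Psi_N:\R^d\to\sH$ be i.i.d.\ random
operators with $\sigma=\|\Psi_1\|_{2q}<\infty$. Put
\[
 S=(\E\Psi_1\Psi_1^*)^{1/2},\qquad
 \widehat S=\Bigl(\frac1N\sum_j\Psi_j\Psi_j^*\Bigr)^{1/2}.
\]
If $v\in\sH$ is a measurable function of $\Psi_1$ with $\|v\|\le1$, then
\[
 \|(\widehat S-S)v\|_q\le C_q\,\sigma N^{-1/2+1/q}\log N .
\]
\end{lemma}

\begin{proof}
By scaling, assume $\sigma=1$. Then $\|S\|\le1$.

\step{Step 1: a direction-dependent covariance bound.}
For deterministic $f$ with $\|f\|\le1$, split according to whether
$\|\Psi_j\|\le N^{1/q}$:
\[
 \E\|\Psi_j\Psi_j^*f\|^2
 \le N^{2/q}\,\E|\Psi_j^*f|^2+N^{-(2q-4)/q}\,\E\|\Psi_j\|^{2q}
 \le N^{2/q}\|Sf\|^2+N^{-1}.
\]
Also $\|\Psi_j\Psi_j^*f\|_q\le1$. Take $f=e^{-uS}v$ with $u>0$. The spectral
theorem gives $\|Sf\|\le\min\{1,1/u\}$. Condition on $\Psi_1$ and apply
\eqref{eq:ros} to the terms $j\ge2$ of
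$N^{-1}\sum_j(\Psi_j\Psi_j^*-S^2)f$. The term $j=1$ has $L^q$ norm at most
$2/N$. Hence
\begin{equation}\label{eq:directional}
 \|(\widehat S^2-S^2)e^{-uS}v\|_q
 \le C_qN^{1/q}\bigl(N^{-1/2}\min\{1,1/u\}+N^{-1}\bigr).
\end{equation}

\step{Step 2: integrate the Sylvester equation.}
The difference $E=\widehat S-S$ satisfies $\widehat SE+ES=\widehat S^2-S^2$.
Differentiating $e^{-u\widehat S}Ee^{-uS}$ in $u$ therefore gives, for $\tau>0$,
\[
 E=\int_0^\tau e^{-u\widehat S}(\widehat S^2-S^2)e^{-uS}\,du
   +e^{-\tau\widehat S}(\widehat S-S)e^{-\tau S}.
\]
Since $se^{-\tau s}\le1/(e\tau)$ for $s\ge0$, the last term has norm at most
$1/\tau$. Take $\tau=\sqrt N$, apply the identity to $v$, and integrate
\eqref{eq:directional}, using $\|e^{-u\widehat S}\|\le1$ and Minkowski's
inequality.
\end{proof}

At a given time, the subscripts $X,Y,\mu$ on $M,A,S$ refer to the measures
$\rho_{\mathbf X_t},\rho_{\mathbf Y_t},\mu_t$.

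\begin{lemma}[The good event]\label{lem:good}
For every $\eps>0$, the following hold w.o.p.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all $t\le T$: $\max_i\Lambda(|Y^i_t|+1)\le N^\eps$,
$\|M_\mu\|\le N^\eps$ and $\|M_Y-M_\mu\|\le N^\eps h$.
\item At every $t=s-$ with $s\in\mathcal S$, we have
$\|(S_Y-S_\mu)v\|\le N^\eps h\|v\|$ whenever $v$ is $\nabla G(M_\mu)$ or a
column of some $A_\mu\Psi(Y^i_t)$.
\item If \eqref{eq:moment} holds for $X$, then
$\max_i\Lambda(|X^i_t|)\le N^\eps$ for all $t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Step 1: grid times.}
Use the grid $\mathcal S\cup\{T\}\cup(N^{-1}\mathbb Z\cap[0,T])$, which has
polynomial size. By \eqref{eq:moment} and conditional Jensen,
$\Lambda(|Y^i_t|+2)$ and $M(\mu_t)$ are bounded in every $L^q$, uniformly in
$t$. Applying \eqref{eq:ros} given $\cG$ yields $\|M_Y-M_\mu\|_q\le C_qh$.
Hence w.o.p.\ the bounds in (i) hold at $0-$ and at all grid times, with
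$\eps/2$ in place of $\eps$ and $|Y^i_t|+2$ in place of $|Y^i_t|+1$.

\step{Step 2: times between grid points.}
An open grid cell $I$ contains no jump and has length at most $1/N$. Put
\[
 V^i_I=\int_I\Bigl(|\dot Y^i_t|+\Bigl\|\frac d{dt}J(Y^i_t)\Bigr\|\Bigr)dt .
\]
By \eqref{eq:Ggrowth}, the integrand is at most
$C\Lambda(|Y^i_t|)^2(1+\|M(\mu_t)\|)^2$, so $\|V^i_I\|_q\le C_q/N$. The same
bound holds for $\E[V^1_I\mid\cG]$. Thus w.o.p.\ all these variables are at
most $h$. Since $M(\mu_t)=\int J\circ\mathcal T_t\,d\mu_{0-}$, each of
$Y^i_t$, $M_Y$ and $M_\mu$ then varies by at most $h$ on every cell. This
proves (i).

The $X^i$ are exchangeable, and
$|\dot X^i_t|\le C\Lambda(|X^i_t|)(1+N^{-1}\sum_j\Lambda(|X^j_t|))^2$. The same
two steps therefore prove (iii).

\step{Step 3: square roots.}
For each $s\in\mathcal S$, apply Lemma~\ref{lem:sqrt} given $\cG$, with
$\Psi_j=\Psi(Y^j_{s-})$ and $v$ normalized. The conditional value of $\sigma$
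satisfies $\E\sigma^q\le K_{2q}^{1/2}$. Each inequality in (ii) thus fails with
probability at most $C_qN^{1-q\eps}(\log N)^q$. Take $q$ large and use a union
bound.
\end{proof}

\subsection{Local inequalities for the two error norms}

Call a time $t$ \emph{admissible} if $m_t\le1$. When \eqref{eq:moment} is
assumed for $X$, call every time admissible. Put
$\varsigma_t=(Nr_t)^{-1}\sum_i|\Delta^i_t|^3$, with $\varsigma_t=0$ if $r_t=0$.
Then
\begin{equation}\label{eq:sigma}
 r_t^2\le\varsigma_t\le m_tr_t,
\end{equation}
and non-spikiness means $\varsigma_t\le A_{\rm sp}r_t^2$.

\begin{lemma}[ODE and jump inequalities]\label{lem:local}
Fix $\eps_0>0$ and put $L=N^{\eps_0}$. W.o.p., $|\kappa^Y_t|\le L$ on $[0,T]$
and the following hold. At almost every admissible time,
\begin{equation}\label{eq:ode}
 \dot r_t\le-\kappa^Y_tr_t+L(h+\varsigma_t),\qquad
 \dot m_t\le-\kappa^Y_tm_t+L(h+r_t+m_t^2).
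\end{equation}
If $t_\ell-$ is admissible, then
\begin{equation}\label{eq:jump}
 r_{t_\ell}\le L(r_{t_\ell-}+h),\qquad m_{t_\ell}\le L(m_{t_\ell-}+h).
\end{equation}
At every admissible time, $|F(\rho_{\mathbf X_t})-F(\mu_t)|\le L(r_t+h)$. The
same bound holds with $\Gamma$ in place of $F$ at admissible times $s-$,
$s\in\mathcal S$.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:good} with exponent $\eps'$. Write
$x\lesssim y$ if $x\le N^{c\eps'}y$ for large $N$, where $c$ is an absolute
constant. At the end we take $\eps'$ to be a small multiple of $\eps_0$. We
omit the time index.

By \eqref{eq:Ggrowth}, $\|B_\mu(Y^i)\|\lesssim1$ and
$\|\Psi(Y^i)^*A_\mu\Psi(Y^j)\|\lesssim1$ at all times, so
$\|\mathrm H^Y\|\lesssim1$. At an admissible time, all segments $[Y^i,X^i]$ lie
in a centered ball whose radius $R$ satisfies $\Lambda(R)\lesssim1$.

\step{Step 1: linearize particle by particle.}
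Taylor's formula for $J$ gives
\[
 \Bigl\|M_X-M_\mu-\frac1N\sum_j\Psi(Y^j)\Delta^j\Bigr\|\lesssim h+r^2,
 \qquad \|M_X-M_\mu\|\lesssim h+r .
\]
The second bound and \eqref{eq:Ggrowth} prove the claim about $F$. Set
$p=\nabla G(M_X)-\nabla G(M_\mu)$. Since $\D^3G$ is bounded,
\[
 \Bigl\|p-\frac1N\sum_jA_\mu\Psi(Y^j)\Delta^j\Bigr\|\lesssim h+r^2,\qquad
 \|p\|+\|A_X-A_\mu\|\lesssim h+r .
\]
Now write
\[
 -\dot\Delta^i=(\Psi(X^i)-\Psi(Y^i))^*\nabla G(M_\mu)+\Psi(Y^i)^*p
   +(\Psi(X^i)-\Psi(Y^i))^*p .
\]
The first term differs from $B_\mu(Y^i)\Delta^i$ by $\lesssim|\Delta^i|^2$. The
third has norm $\lesssim|\Delta^i|(h+r)\le|\Delta^i|^2+h^2+r^2$. Therefore
\begin{equation}\label{eq:lin}
 \dot\Delta^i=-(\mathrm H^Y\Delta)^i+R^i,\qquad
 |R^i|\lesssim h+r^2+|\Delta^i|^2 .
\end{equation}

\step{Step 2: take the two norms.}
Both $r$ and $m$ are absolutely continuous between jumps, and their derivatives
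vanish almost everywhere on $\{r=0\}$. Where $r>0$, pair \eqref{eq:lin} with
$\Delta^i$, average over $i$ and divide by $r$. Since $r^2\le\varsigma$, this
gives the first inequality in \eqref{eq:ode}.

A diagonal block of $\mathrm H^Y$ is a principal submatrix, so
$(\mathrm H^Y)_{ii}\succeq\kappa^YI_d$. The other blocks of row $i$ contribute
$|\sum_{j\ne i}(\mathrm H^Y)_{ij}\Delta^j|\lesssim r$. Pair \eqref{eq:lin} with
$\Delta^i/|\Delta^i|$ at an index attaining $m$. Since $r\le m$, this gives the
second inequality.

\step{Step 3: jumps.}
With all quantities evaluated at $t_\ell-$, the jump adds
$\eta_\ell E_i^*g_\ell$ to $\Delta^i$, where
$E_i=S_XA_X\Psi(X^i)-S_\mu A_\mu\Psi(Y^i)$. Decompose
\begin{equation}\label{eq:Ei}
\begin{aligned}
 E_i={}&S_X\bigl(A_X\Psi(X^i)-A_\mu\Psi(Y^i)\bigr)\\
   &+(S_X-S_Y)A_\mu\Psi(Y^i)+(S_Y-S_\mu)A_\mu\Psi(Y^i).
\end{aligned}
\end{equation}
The first term has norm $\lesssim|\Delta^i|+r+h$. Apply \eqref{eq:ay} to
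$N^{-1/2}[\Psi(X^1)\ \cdots\ \Psi(X^N)]$ and its analogue for $Y$. This gives
$\|S_X-S_Y\|\lesssim r$, which bounds the second term. The third is
$\lesssim h$ by Lemma~\ref{lem:good}(ii). Hence
$\|E_i\|\lesssim|\Delta^i|+r+h$.

The operator $E_i$ and the event $\{t_\ell\le T\}$ are independent of $g_\ell$.
Given the initial sample, $\vartheta$ and the earlier seeds, $E_i^*g_\ell$ is
thus a centered Gaussian vector in $\R^d$ with covariance $E_i^*E_i$. So
w.o.p.\ $|E_i^*g_\ell|\le N^{\eps'}\|E_i\|$ for all $i$ and $\ell$. Intersecting
this event with the good event gives
$|\Delta^i_{t_\ell}|\lesssim|\Delta^i_{t_\ell-}|+r_{t_\ell-}+h$, and
\eqref{eq:jump} follows.

\step{Step 4: gradient norms.}
We have $\Gamma(\nu)=\|S_\nu\nabla G(M(\nu))\|$. At an admissible time $s-$, the
bounds of Step~3 and Lemma~\ref{lem:good}(ii) give
\[
 |\Gamma(\rho_{\mathbf X})-\Gamma(\mu)|
 \le\|S_Xp\|+\|(S_X-S_\mu)\nabla G(M_\mu)\|\lesssim r+h .\qedhere
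\]
\end{proof}

\subsection{Response bounds}

\begin{lemma}[The continuous response absorbs the jumps]\label{lem:gronwall}
Let $L\ge1+eL_0$, $b\ge0$ and $|\kappa|\le L$. Let $y\ge0$ be right-continuous
on $[0,\tau]$ and absolutely continuous between at most $L_0$ jumps, with
$y_{0-}=0$. If $\dot y\le-\kappa y+b$ almost everywhere and
$y_{t_\ell}\le L(y_{t_\ell-}+b)$, then $y_t\le bL^{L_0+2}(1+\fC_t)$ on
$[0,\tau]$.
\end{lemma}

\begin{proof}
Variation of constants on successive intervals gives
\[
 y_t\le bL^{L_0}\Bigl(\fC_t+\sum_{t_\ell\le t}G_\kappa(t,t_\ell)\Bigr).
\]
It suffices to show $G_\kappa(t,s)\le eL(1+\fC_t)$ for $s\le t$. If $t\le1/L$,
then $G_\kappa(t,s)\le e$. Otherwise choose an interval of length $1/L$ in
$[0,t]$ that contains $s$. On it $G_\kappa(t,\cdot)\ge G_\kappa(t,s)/e$, so
$\fC_t\ge G_\kappa(t,s)/(eL)$.
\end{proof}

\begin{lemma}[From population to sampled response]\label{lem:transfer}
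Fix $\zeta\in(0,1/4)$. W.o.p., $\fC^Y_t\le6\,\fC^\mu_t$ at every $t\le T$ with
$\fR^\mu_t\le N^{1/4-\zeta}$.
\end{lemma}

\begin{proof}
Put $\beta=N^{-1/4+\zeta/2}$.

\step{Step 1: reduce to feature space at a fixed time.}
Fix $t$ and condition on $\cG$. We bound the probability that
$\kappa^Y_t<\lambda:=\kappa^\mu_t-\beta$, so we may assume that $\kappa^\mu_t$
is finite. Drop the subscripts $t$ and $\mu$ from the operators. For
$\mu$-almost every $x$, the matrix $W(x)=(B(x)-\lambda)^{-1}$ satisfies
$0\prec W(x)\preceq1/\beta$. Define
\[
 Q=\int\Psi W\Psi^*\,d\mu,\qquad
 \widehat Q=\int\Psi W\Psi^*\,d\rho_{\mathbf Y},\qquad
 \delta=\|\widehat Q-Q\| ,
\]
and put $\delta=0$ when $\kappa^\mu_t=-\infty$. Apply \eqref{eq:ros} in the
space of Hilbert--Schmidt operators and then use \eqref{eq:moment}. This gives
$\|\delta\|_q\le C_qh/\beta$.

Suppose $\kappa^Y_t<\lambda$. The symmetric block matrix
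\[
 \bigl[\mathbf 1_{\{i=j\}}(B(Y^i)-\lambda)
   +\theta N^{-1}\Psi(Y^i)^*A\Psi(Y^j)\bigr]_{ij}
\]
is almost surely positive definite at $\theta=0$, and it has a negative
eigenvalue at $\theta=1$. It therefore has a null vector $v\ne0$ for some
$\theta\in(0,1)$. Put $f=\theta AN^{-1}\sum_j\Psi(Y^j)v_j$. Then
$v_i=-W(Y^i)\Psi(Y^i)^*f$, so $f\ne0$ and $f=-\theta A\widehat Qf$.

\step{Step 2: test the population Hessian.}
Let $u(x)=-W(x)\Psi(x)^*f$. Then $\int\Psi u\,d\mu=-Qf$, which gives
$\|Qf\|\le\|S\|\,\|u\|_{L^2(\mu)}$ and
\[
 (H'-\lambda+\theta H)u=-\Psi^*(f+\theta AQf)=\theta\Psi^*A(\widehat Q-Q)f .
\]
The form $H'-\lambda+\theta H$ is a convex combination of $H'-\lambda$ and
$H'+H-\lambda$, so it is at least $\beta$. This extends from bounded fields to
$u$ by truncation, because $|u|$, $\|B\|$ and $\|\Psi\|$ almost surely have all
moments under $\mu$. Pairing the last display with $u$ yields
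$\beta\|u\|_{L^2(\mu)}\le\|S\|\,\|A\|\,\delta\|f\|$. Substitute this into
$\|f\|\le\|A\|(\|Qf\|+\delta\|f\|)$ to obtain
\[
 1\le\delta\bigl(\|A\|+\|A\|^2\|S\|^2/\beta\bigr).
\]
By \eqref{eq:moment}, \eqref{eq:Ggrowth} and H\"older's inequality, the right
side has $L^q$ norm at most $C_qh/\beta^2=C_qN^{-\zeta}$. Hence, uniformly in
$t$,
\[
 \PP(\kappa^Y_t<\kappa^\mu_t-\beta)\le C_qN^{-q\zeta}.
\]

\step{Step 3: integrate in time.}
By Fubini's theorem and Markov's inequality, w.o.p.\ the set of $t\le T$ with
$\kappa^Y_t<\kappa^\mu_t-\beta$ has measure at most $1/N$. Almost surely,
$\kappa^\mu_t\le\|B_{\mu_t}(Y^1_t)\|$ for almost every $t$. By
Lemmas~\ref{lem:good} and~\ref{lem:local}, w.o.p.\
$\kappa^\mu_t-\kappa^Y_t\le N$ for almost every $t$. Consequently
$\int_0^T(\kappa^\mu_t-\beta-\kappa^Y_t)_+\,dt\le1$. This implies
$\fC^Y_t\le e\,y_t$, where
\[
 \dot y=(\beta-\kappa^\mu)y+1,\qquad y_0=0 .
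\]
If $\fR^\mu_t\le N^{1/4-\zeta}$, then $2\beta\fC^\mu\le1$ on $[0,t]$ for large
$N$. There
\[
 \frac d{ds}(2\fC^\mu_s)=-\kappa^\mu_s(2\fC^\mu_s)+2
 \ge(\beta-\kappa^\mu_s)(2\fC^\mu_s)+1 ,
\]
so $y_t\le2\fC^\mu_t$. Since $2e<6$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We may assume $\zeta<1/6$. First consider the sampled response. Choose
$L=N^{\eps_0}$ so that $L_1:=L^{L_0+3}=N^{\min\{\eps,\zeta\}/4}$, and work on
the event of Lemma~\ref{lem:local}. The rest of the argument is pathwise. Fix
$t$ and put
\[
 x=L_1\fR_t,\qquad \bar r=2xh,\qquad \bar m=6x^2h .
\]

\step{Step 1: part (i).}
If $\fR_t\le N^{1/6-\zeta}$, then $72x^3h\le1$ for large $N$. Hence
\[
 2\bar m\le1,\qquad 4\bar m\bar r\le h,\qquad 4\bar m^2\le\bar r .
\]
Let $\tau$ be the first $s\in[0,t]$ with $r_s\ge2\bar r$ or $m_s\ge2\bar m$, and
let $\tau=t$ if there is none. All times before $\tau$, including $\tau-$, are
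admissible. By \eqref{eq:sigma}, they satisfy $\varsigma\le h$ and
$m^2\le\bar r$. The inequalities \eqref{eq:jump} also cover a jump at $\tau$,
since they need only $\tau-$ to be admissible.

Apply Lemma~\ref{lem:gronwall} to $r$ with $b=2Lh$:
\begin{equation}\label{eq:rbound}
 r_s\le2L_1h(1+\fC_s)\le\bar r\qquad(s\le\tau).
\end{equation}
The forcing for $m$ in \eqref{eq:ode} is now at most $3L\bar r$. A second
application gives
\[
 m_s\le3L_1\bar r(1+\fC_s)=6L_1^2h\,\fR_t(1+\fC_s)\le\bar m\qquad(s\le\tau).
\]
Thus no exit occurs and $\tau=t$. Lemma~\ref{lem:local} bounds the objective gap
by $L(r_t+h)\le3L_1^2h(1+\fC_t)$. Since $6L_1^2\le N^\eps$ for large $N$, part
(i) follows.

\step{Step 2: part (ii).}
Now every time is admissible. If $\fR_t\le N^{1/4-\zeta}$, then
$16A_{\rm sp}x^2h\le1$ for large $N$. Before $r$ first reaches $2\bar r$,
non-spikiness gives $\varsigma\le4A_{\rm sp}\bar r^2\le h$. So
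\eqref{eq:rbound} holds up to and including that time, which excludes an exit.
The objective bound follows as before.

\step{Step 3: the population response.}
By Lemma~\ref{lem:transfer}, w.o.p.\ $\fC^Y_t\le6\fC^\mu_t$ and
$\fR^Y_t\le6\fR^\mu_t$ at all the times in question. Apply the sampled case
with $\eps/2$ and $\zeta/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:old}}\label{app:old}

\begin{proof}
\step{Step 1: the assumptions.}
Take $J$ to be the weighted feature map of \citet{KNS}, with $\sH$ the closed
span of its range. Their Lemmas~A.1 and~A.5 give the feature bounds of
Assumption~\ref{as:smooth} with $\Lambda(R)=C\exp(C\log^s(e+R))$ for a fixed
$s$. Let $\mathcal V$ be the increasing union of their convex feasible moment
regions. They assume that $G$ is $C^3$ with bounded third derivative on an open
set containing $\mathcal V$. Their conditional moment lemma (Appendix~A.5)
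places the whole population path in one such region with probability
arbitrarily close to one, so $M(\mu_t)\in\mathcal V$ almost surely. Their bound
$\|X^1_t\|_q\vee\|Y^1_t\|_q\le Cq^{1/\alpha}$ implies \eqref{eq:moment} for both
systems.

In their coupling, the particle pairs are exchangeable, and the reference
particles are i.i.d.\ given the population fields. With $\cG$ generated by
those fields, the proof of Theorem~\ref{thm:main}(ii) applies unchanged once we
establish the first inequality in \eqref{eq:jump}.

\step{Step 2: their jump.}
At $t_\ell-$, define the $Nd\times Nd$ matrices
\[
 \mathsf M_Z=N^{-1/2}\bigl[\nabla_W^2F(\rho_{\mathbf Z};Z^i,Z^j)\bigr]_{ij}
 \quad(Z=X,Y),\qquad
 \mathsf C=\bigl[K_\mu(Y^i,Y^j)\bigr]_{ij}.
\]
Their jump adds $\eta_\ell(\mathsf M_X-\mathsf C^{1/2}O)\mathbf g$ to $\Delta$.
Here $O$ is orthogonal with $\mathsf M_Y=|\mathsf M_Y|O$, all matrices are
determined by the past, and $\mathbf g$ is standard Gaussian given the past. By
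Gaussian concentration, w.o.p.\ this vector has norm
\[
 \lesssim\|\mathsf M_X-\mathsf M_Y\|_{\HS}
   +\bigl\||\mathsf M_Y|-\mathsf C^{1/2}\bigr\|_{\HS},
\]
in the notation of the proof of Lemma~\ref{lem:local}. Each block of
$\mathsf M_X-\mathsf M_Y$ has norm $\lesssim h(|\Delta^i|+|\Delta^j|+r)$, so the
first term is $\lesssim\sqrt N\,r$.

Let $P,P':\sH\to\R^{Nd}$ have block rows $\Psi(Y^i)^*A_YS_Y$ and
$\Psi(Y^i)^*A_\mu S_\mu$. Then $PP^*=\mathsf M_Y^2$ and $P'P'^*=\mathsf C$. By
\eqref{eq:Ei} with $X$ replaced by $Y$, every block row of $P-P'$ has norm
$\lesssim h$. Inequality \eqref{eq:ay} then bounds the second term by
$\lesssim\sqrt N\,h$. Dividing by $\sqrt N$ gives
$r_{t_\ell}\lesssim r_{t_\ell-}+h$.
\end{proof}

\subsection{Adaptive schedules}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Before its $\ell$th jump, the population has used only $\vartheta$ and
$g_1,\dots,g_{\ell-1}$. Its schedule therefore has the measurability required
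by Assumption~\ref{as:schedule}, with $\mathcal S=\{s_1,\dots,s_n\}$. Let
$\mathbf X$ be the particle system driven by this schedule. Apply
Theorem~\ref{thm:main}(i) and the last two claims of Lemma~\ref{lem:local} with
sufficiently small exponents. W.o.p., if $\fR_T\le N^{1/6-\zeta}$, every
possible statistic of $\mathbf X$ differs from the population's by at most
$N^{-1/2+\eps}\fR_T$.

Suppose the autonomous particles have obtained the population's outcomes before
step $k$. By uniqueness for the locally Lipschitz particle ODE, they coincide
with $\mathbf X$ through time $s_k-$. They make the same test at step $k$, and
the margin condition gives the same outcome. By induction they coincide with
$\mathbf X$ on $[0,T]$.

Finally, the population's choice of test at step $k$ and the value of its
statistic depend only on the seeds and the earlier thresholds. An independent
threshold falls within $x$ of this value with probability at most $2x/w$. Sum
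over $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
All moment vectors lie in the closed convex hull of $J(\R^d)$, a bounded subset
of $\mathcal V$. The drift is therefore bounded and globally Lipschitz in the
position and in the measure (for $W_1$). The usual Picard argument \citep{Sz}
gives unique solutions for every schedule. Assumptions~\ref{as:schedule}
and~\ref{as:pop} hold, and $|\kappa^Y_t|$ and $\fR^Y_T$ are bounded by
deterministic constants.

Once the earlier outcomes are specified, the next population statistic is a
function of the seeds alone. There are thus finitely many random variables
$Z_1',\dots,Z_{n'}'$, not depending on the thresholds, that include every
statistic the population can test. For $0<b<1$,
\[
 \gamma^{-b}\le\sum_{j\le n'}
 \bigl(|Z'_j-\vartheta^\Gamma|^{-b}+|Z'_j-\vartheta^F|^{-b}\bigr).
\]
The integral of the right side over a bounded square of thresholds is bounded
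uniformly in the seeds. By Fubini's theorem, almost every pair satisfies
$\E\gamma^{-b}<\infty$ for all rational $b\in(0,1)$. For such a pair,
$\PP(\gamma\le x)\le C_bx^b$. Apply Theorem~\ref{thm:adaptive} with $\eps/2$ and
$C_p=1$, and take $b$ close to $1$.
\end{proof}

\section{The two models}

We prove Proposition~\ref{prop:sharp}. A bar denotes an average over particles,
and $\langle\cdot,\cdot\rangle_N$ is the Euclidean inner product on $\R^N$
divided by $N$, with norm $\|\cdot\|_N$.

\subsection{Dynamics and curvature}

The objective \eqref{eq:model} is a quadratic function of three moments. The
features are $\chi(v)$, $\sin w$ and $z^2\chi(v)^2/2-\chi(v)^3/3$. They and
their derivatives grow at most quadratically, so Assumption~\ref{as:smooth}
holds. Placing them in coordinates $1$, $2$ and $5$ also verifies the weighted
feature assumption of \citet{KNS}.

Put $\omega=\overline{\sin w}$. The particle equations are
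\begin{equation}\label{eq:modelode}
\begin{aligned}
 \dot v_i&=\chi'(v_i)\bigl[c\,\overline{\chi(v)}+\omega
            -z_i^2\chi(v_i)+\chi(v_i)^2\bigr],\\
 \dot z_i&=-z_i\chi(v_i)^2,\qquad
 \dot w_i=\overline{\chi(v)}\cos w_i .
\end{aligned}
\end{equation}
Thus $w_i=\pm\pi/2$ is constant, $z_i$ is nonincreasing in $[0,1]$, and
$|v_i|\le2$. Positions and velocities are uniformly bounded. The constant
$\omega$ is an average of $N$ independent signs, so $\PP(\omega\ge h)$ has a
positive limit.

The population has $v=0$ and $\int\sin w\,d\mu=0$, so it is stationary. So are
the reference particles. All Hessian entries involving $w$ or $z$ vanish there.
With $D_i=z_i(0)^2$, the remaining $v$-block of $\mathrm H^Y_t$ is
\[
 \mathrm H=\operatorname{diag}(D_i)-\frac cN\mathbf 1\mathbf 1^\top .
\]
In Model~I both the sampled and the population Hessian are zero. In Model~II,
$D=z^2$ satisfies
\begin{equation}\label{eq:Dlaw}
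 \PP(D\le x)=x^3\quad(0\le x\le1),\qquad
 \E D^{-1}=\tfrac32=\tfrac1c,\qquad \E D^{-2}=3 .
\end{equation}
Cauchy--Schwarz gives $c(\E u)^2\le\E[Du^2]$ for every bounded scalar field $u$.
Hence $\kappa^\mu_t=0$ and $\fC^\mu_t=t$ in both models.

\subsection{Model I}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(i)]
Work on $\{\omega\ge h\}$. All $v_i$ equal the nondecreasing solution of
$\dot v=\chi'(v)(\omega+\chi(v)^2)$, and the other coordinates do not move. So
$r_t=v_t$ and $A_{\rm sp}=1$. While $v\le1$ we have $\dot v\ge h+v^2$. This
gives $v_t\ge\min\{1,ht\}$, and $v$ reaches $1$ before time
$\int_0^\infty(h+v^2)^{-1}dv=\frac\pi2N^{1/4}$.
\end{proof}

\subsection{Model II}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(ii)]
Put $\varrho=N^{-1/6}$, so that $h=\varrho^3$ and $T=16/\varrho$. Let
$f=(1/D_i)_{i\le N}$.

\step{Step 1: an event of positive probability.}
Work on the event
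\[
 \omega\ge h,\qquad 0\le1-c\bar f\le h,\qquad \|f\|_N\le2,\qquad
 \#\{i:D_i\le\varrho\}\ge\tfrac12N^{1/2}.
\]
The first two conditions are independent. By \eqref{eq:Dlaw} and the central
limit theorem, each has positive limiting probability. The third has
probability tending to one by the law of large numbers. So does the fourth,
since the count is binomial with mean $N^{1/2}$.

On this event, $c\bar u^2\le c\bar f\;\overline{Du^2}\le\overline{Du^2}$ for
every $u\in\R^N$. Hence $\mathrm H\succeq0$, $\kappa^Y_t=0$ and $\fC^Y_t=t$.

\step{Step 2: the mean of the linear system grows.}
Let $\dot y=-\mathrm Hy+\frac h2\mathbf 1$ with $y(0)=0$. The off-diagonal
entries of $-\mathrm H$ are nonnegative, so $y_i\ge0$. Since
$\mathrm H\succeq0$, we have $\bar y\le\|y\|_N\le ht/2$, and so
$\dot y_i\le h(1+t)$. Therefore $0\le y_i\le hT(1+T)<1$ on $[0,T]$ for large
$N$.

Next, $\mathrm Hf=(1-c\bar f)\mathbf 1$, so
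$\|e^{-s\mathrm H/2}f-f\|_N\le sh/2$. For $s\le T$ and large $N$,
\[
 2\|e^{-s\mathrm H/2}\mathbf 1\|_N
 \ge\langle e^{-s\mathrm H/2}\mathbf 1,f\rangle_N
 =\langle\mathbf 1,e^{-s\mathrm H/2}f\rangle_N
 \ge\bar f-\frac{sh}2\ge1,
\]
because $\bar f\ge\frac32(1-h)$. It follows that
\[
 \bar y(t)=\frac h2\int_0^t\|e^{-s\mathrm H/2}\mathbf 1\|_N^2\,ds
 \ge\frac{ht}8\qquad(t\le T).
\]

\step{Step 3: the particles stay above the linear system.}
Since $\dot v_i(0)=\omega>h/2=\dot y_i(0)$, we have $v_i>y_i$ for all $i$ at
small positive times. Suppose some $v_i$ first meets $y_i$ at a time in
$(0,T]$. At that time $v_i\in[0,1)$, and $\chi(v_j)\ge\chi(y_j)=y_j$ for all
$j$. Using \eqref{eq:modelode} and $z_i^2\le D_i$,
\[
 \dot v_i\ge c\bar y+\omega-D_iy_i>\dot y_i ,
\]
which is impossible at a first meeting. Hence on $[0,T]$ we have $v_i\ge0$ and
$c\,\overline{\chi(v)}\ge c\bar y\ge\varrho^3t/12$.

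\step{Step 4: the weakly confined particles escape.}
Let $D_i\le\varrho$. For $12/\varrho\le t\le T$, whenever $v_i\le1$,
\[
 \dot v_i\ge\varrho^2-\varrho v_i+v_i^2\ge\tfrac12(\varrho^2+v_i^2).
\]
Thus $v_i$ reaches $1$ within a further time
$\int_0^\infty2(\varrho^2+v^2)^{-1}dv=\pi/\varrho<4/\varrho$, and it cannot fall
below $1$ again before $T$. At least $\frac12N^{1/2}$ particles therefore have
$|\Delta^i_T|\ge1$. This gives $r_T^2\ge\frac12N^{-1/2}$.
\end{proof}

\end{document}
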